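# A Short Proof and a Correction for Corruption-Robust Sparse Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Tran, Nika, Radanovic, Tran-Thanh and Mandal, which bounds the suboptimality of a pessimistic actor–critic method in sparse linear MDPs under single-policy concentrability and strong contamination. We give a short analysis of the same algorithm, built on one scalar Bernstein inequality and one telescoping sum. The theorem needs a correction: with the prescribed $N$ iterations the actor can memorise the sample, and we give an instance where the claimed bound tends to zero while the true gap is at least $1/5$. With $\lceil\sqrt{N/s}\rceil$ iterations, our proof yields the claimed bound, with smaller powers of the horizon $H$ and the sparsity $s$, for up to $(dHN/\delta)^{sH^2}$ actions. For larger action sets our bound has a larger actor term, and we show that this algorithm needs some restriction on the number of actions.

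## 1 INTRODUCTION

In a sparse linear MDP, rewards and transitions depend on only $s$ of the $d$ available features. One may therefore hope to learn from $N\ll d$ logged trajectories, even if the log covers just one good policy and an adversary has rewritten an $\epsilon$ fraction of it.

Tran et al. (2025) propose an actor–critic (AC) method for this problem, with a trimmed sparse regression oracle called `SRLE2`. Write $L=\log(dHN/\delta)$, and let $\kappa$ be the concentrability coefficient. Their main theorem, the first in their Section 5.2, asserts that after $T=N$ iterations, with probability at least $1-\delta$,

$$
\mathrm{SubOpt}(\pi_\star,\hat\pi)=O\left(\frac{H^3\sqrt{\kappa L}\,s^{3/4}}{N^{1/4}}+H^3\sqrt{\frac{\log|\mathcal A|}{N}}+H^3\sqrt{\kappa s\epsilon}\right).\tag{1}
$$

Their argument passes through several matrix inequalities and a family of auxiliary MDPs. This raises a question:

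*How much of that machinery does the guarantee require?*

Our answer has three parts.

1. **A short proof.** Theorem 3 covers every $T\le N$ and every finite action set. Its whole proof is Appendices A.1 and C. The only outside facts are Bernstein's inequality, Hoeffding's lemma and the volume bound for nets.

2. **A necessary correction.** We do not prove (1) exactly as printed, because that statement is false. It fails for $T=N$ even with clean data and $|\mathcal A|\le d$. For much larger action sets it fails for every $T\le N$ (Proposition 2).

3. **The claimed rate, sharpened.** With $T=\lceil\sqrt{N/s}\rceil$ and the matching step size, (1) holds whenever $\log|\mathcal A|\le H^2\kappa sL$. The corruption term also improves to $H^{5/2}\sqrt{\kappa\epsilon}$ (Corollary 4).

Complete proofs appear in the Appendix. The counterexample is independent of the proof of the upper bound.

### 1.1 Related works

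| Step | Tran et al. (2025) | This paper |
|---|---|---|
| Regression error | Hanson–Wright and random-design ridge lemmas | Scalar Bernstein on a net |
| Empirical versus true covariance | A separate sparse covariance lemma | The same Bernstein bound |
| Change of measure | Inverse covariances and a trace bound | Concentrability for one vector |
| Actor | Induced MDPs and an imported convergence theorem | Telescoping and Hoeffding's lemma |
| Data-dependent iterates | Treated as fixed | Included in the net |

*Table 1: Ingredients of the two analyses.*

**Pessimistic actor–critic.** Pessimism at the initial state, paired with an exponential-weights actor, comes from Xie et al. (2021) and Zanette et al. (2021). Our Appendix C follows the standard decomposition in this line of work; see also Cheng et al. (2022) and Li et al. (2026). The policy class generated by $T$ critics, and the change of measure on the Bellman residual itself, both appear in Xie et al. (2021). The closest general result is that of Nguyen-Tang and Arora (2023), who treat clean data through the covering number of this class. The regret calculation is that of Freund and Schapire (1997), applied state by state as in Even-Dar et al. (2009).

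**Corruption-robust offline RL.** The contamination model and the regularised covariance go back to Zhang et al. (2021). The algorithm, and the comparison of the trimmed fit with a fit on unaltered points, are from Tran et al. (2025). Using Bernstein's inequality for bounded least squares is classical (Lee et al., 1996). Our simplification rests on the boundedness of all clean losses and predictions: corruption, trimming and regularisation then enter only as additive errors.

**Overfitting through data reuse.** Amir et al. (2021) show that full-batch gradient descent can overfit in high dimensions. Our counterexample has a similar message but a different construction.

## 2 PRELIMINARIES

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\|z\|_M^2=z^\top Mz$. Constants in our upper bounds are absolute. Throughout, $N\ge3$, $\delta\in(0,1)$ and $2\le|\mathcal A|<\infty$.

**General MDPs.** An episode starts at $x_1\in\mathcal X$ and lasts $H$ stages. Stage $h$ has transition kernel $P_h$ and a reward in $[0,1]$ with mean $r_h$. Let $V^\pi(x_1)$ be the expected return of $\pi$. Fix an optimal policy $\pi_\star$, and set $\mathrm{SubOpt}(\pi_\star,\pi)=V^{\pi_\star}(x_1)-V^\pi(x_1)\le H$.

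**Assumption 1 (Sparse linear MDP).** For known features with $\|\phi(x,a)\|_\infty\le1$,

$$r_h(x,a)=\langle\phi(x,a),\theta_h\rangle,\qquad P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle .$$

All $\theta_h$ and $\mu_h$ vanish outside one unknown set of $s$ coordinates. Also $\|\theta_h\|_1\le1$, and $\|\int V\,d\mu_h\|_1\le\sup|V|$ for bounded $V$.

The last inequality is the form in which Tran et al. use their normalisation $\|\mu_h(\mathcal X)\|_1\le1$ (see their Appendix B). Define

$$\mathcal W_h=\{w\in\mathbb R^d:\|w\|_0\le s,\ \|w\|_1\le H+1-h\},$$

so that $\mathcal W_{H+1}=\{0\}$. Put $Q_w=\langle\phi,w\rangle$ and $Q_w(x,\pi_h)=\sum_a\pi_h(a\mid x)Q_w(x,a)$.

**Offline data set.** A behaviour policy generates $N$ independent trajectories. After seeing them, an adversary replaces at most $\epsilon N$. A fixed partition divides the result into blocks of size $n=N/H$, and $\mathcal D_h$ consists of the stage-$h$ transitions $(x,a,R,x')$ in block $h$. At most an $H\epsilon$ fraction of each block is altered. We assume $H\epsilon<1$, since the bounds are trivial otherwise.

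Let $\Sigma_h$ and $\Sigma_{\star,h}$ be the stage-$h$ expectations of $\phi\phi^\top$ under the behaviour policy and under $\pi_\star$.

**Assumption 2 (Sparse single-policy concentrability).** For every $h$ and every $2s$-sparse $z$, we have $\|z\|_{\Sigma_{\star,h}}^2\le\kappa\|z\|_{\Sigma_h}^2$.

Taking $z=\mu_h(\mathcal X)$, for which $Q_z\equiv1$, shows that $\kappa\ge1$.

## 3 SPARSE ROBUST REGRESSION WITH BOUNDED LOSSES

Given a policy $\pi$ and $w'\in\mathcal W_{h+1}$, attach to each transition the response $y=R+Q_{w'}(x',\pi_{h+1})$. By Assumption 1, the vector

$$u=\mathcal P_h^\pi(w')\triangleq\theta_h+\int Q_{w'}(x',\pi_{h+1})\,\mu_h(dx')$$

satisfies, for a clean transition,

$$u\in\mathcal W_h,\qquad Q_u(x,a)=\mathbb E[y\mid x,a].\tag{2}$$

The `SRLE2` estimate $\mathcal R_h^\pi(w')$ of $u$ is the vector $w$ in a solution of

$$\min_{w\in\mathcal W_h}\ \min_{\substack{J\subseteq\mathcal D_h\\|J|=n-\lfloor\epsilon N\rfloor}}\ \frac1n\sum_{i\in J}\bigl(y_i-Q_w(x_i,a_i)\bigr)^2+\lambda\|w\|_2^2.\tag{3}$$

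Tran et al. use the unknown radius $\|u\|_1$ in place of $H+1-h$. Our results hold for either radius. The empirical covariance is $\widehat\Sigma_h=\frac1n\sum_{\mathcal D_h}\phi\phi^\top+(\lambda+\epsilon)I$.

The actor's policies depend on the data, so we need a guarantee for every policy it might produce. Let $\Pi_T$ consist of the policies such that, at each stage $h$,

$$\pi_h(a\mid x)\propto\exp\bigl(\eta\langle\phi(x,a),v_1+\dots+v_T\rangle\bigr)\quad\text{for some }v_1,\dots,v_T\in\mathcal W_h.$$

All errors will be measured by

$$\gamma\triangleq H^3\left(\frac{TsL}{N}+\epsilon+\lambda\right).$$

**Proposition 1.** *Suppose Assumption 1 holds, $T\in[N]$, $0\le\eta\le1/H$ and $\lambda\ge0$. There is an absolute constant $C$ for which the following holds with probability at least $1-\delta$, whatever the adversary does. For all $h\in[H]$, $\pi\in\Pi_T$, $w'\in\mathcal W_{h+1}$ and $w\in\mathcal W_h$, writing $u=\mathcal P_h^\pi(w')$,*

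$$\text{(a)}\quad\|\mathcal R_h^\pi(w')-u\|_{\widehat\Sigma_h}^2\le C\gamma,\qquad\quad\text{(b)}\quad\|w-u\|_{\Sigma_h}^2\le2\|w-u\|_{\widehat\Sigma_h}^2+C\gamma.$$

## 4 WHY ACTOR–CRITIC MAY FAIL AFTER $N$ ITERATIONS

We first recall the method of Tran et al.

> **Algorithm 1 (Sparse Robust Actor–Critic).** Start from the uniform policy $\pi_1$. For $t=1,\dots,T$:
>
> **Critic.** Choose $(w_{t,h})_h\in\prod_h\mathcal W_h$ to minimise $Q_{w_{t,1}}(x_1,\pi_{t,1})$ subject to
> $$\|w_{t,h}-\mathcal R_h^{\pi_t}(w_{t,h+1})\|_{\widehat\Sigma_h}\le\alpha_h\quad\text{for all }h\in[H].\tag{4}$$
>
> **Actor.** Set $\pi_{t+1,h}(a\mid x)\propto\pi_{t,h}(a\mid x)\exp(\eta Q_{w_{t,h}}(x,a))$.
>
> **Output.** Return $\hat\pi$, which follows a uniformly random one of $\pi_1,\dots,\pi_T$ for the whole episode.

Like Tran et al., we take the critic's minimum to be attained. An additive error in that minimum adds the same amount to our upper bounds. Their parameters are $T=N$ and

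$$\eta=\sqrt{\frac{\log|\mathcal A|}{H^2T}},\qquad\lambda=\frac sN\log\frac d{s\delta},\qquad\alpha_h^2=cH^3\left(L\sqrt{\frac sN}+\epsilon+\lambda\right),\tag{5}$$

where $c$ is a constant. In $\alpha_h$ they write $\log(dH/\delta)$ for $L$; the two differ by at most a factor of 2 when $d\ge N$.

Their proof bounds the regression error for a fixed policy, and then takes a union bound over the iterates. However, the critic optimises all stages jointly. Hence $w_{t,h+1}$, and with it $\pi_{t+1,h+1}$, depends on $\mathcal D_h$ despite the data splitting. This dependence can defeat the algorithm.

**Proposition 2.** *Fix $c>0$ and $\delta\in(0,1)$, and use the parameters (5). Let $N$ be even and sufficiently large, with $H=s=2$, $\kappa=1$ and $\epsilon=0$. In each case below, some instance satisfying Assumptions 1 and 2, with $\log d=\Theta(N^{2/5}\log N)$, has $\mathrm{SubOpt}(\pi_\star,\hat\pi)\ge1/5$ with probability at least $1-1/N$.*

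*(a) $T=N$ and $\log|\mathcal A|\sim N^{2/5}$, so that $|\mathcal A|\le d$.*

*(b) $T\in[N]$ is arbitrary and $\log|\mathcal A|\sim N^{7/10}$. Here $d$ and $\mathcal A$ do not depend on $T$.*

*In both cases the right-hand side of (1) tends to zero.*

Part (a) shows that $T=N$ must be changed. Part (b) shows that no smaller $T$ gives (1) for all action sets.

## 5 SPARSE ACTOR–CRITIC WITH FEWER ITERATIONS

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with any $T\in[N]$, $\lambda\ge0$ and $\alpha_h\ge\sqrt{C\gamma}$, and with $\eta$ as in (5). With probability at least $1-\delta$,*

$$\mathrm{SubOpt}(\pi_\star,\hat\pi)\le\frac32H^2\sqrt{\frac{\log|\mathcal A|}{T}}+3\sqrt\kappa\sum_{h=1}^H\alpha_h .$$

*Proof sketch.* Proposition 1(a) makes the true $Q$-function of each iterate feasible, so the critic is pessimistic. A telescoping sum along $\pi_\star$ then bounds the gap by the actor's regret plus the critic's Bellman residuals. Each residual is given by one $2s$-sparse vector, to which Proposition 1(b) and Assumption 2 apply directly. Appendix C gives the details.

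The radii in (5) are large enough for about $\sqrt{N/s}$ iterations. This gives the corrected main theorem.

**Corollary 4.** *Suppose Assumptions 1 and 2 hold. Use $T=\lceil\sqrt{N/s}\rceil$ and the parameters (5), with a constant $c\ge2C$. With probability at least $1-\delta$,*

$$\mathrm{SubOpt}(\pi_\star,\hat\pi)=O\left(\Bigl(H^{5/2}\sqrt{\kappa L}+H^2\sqrt{\log|\mathcal A|}\Bigr)\Bigl(\frac sN\Bigr)^{1/4}+H^{5/2}\sqrt{\kappa\epsilon}\right).$$

*In particular, (1) holds whenever $\log|\mathcal A|\le H^2\kappa sL$.*

**Remark 1 (Independent data).** Suppose each iteration receives a new data set whose clean version is independent of $\pi_t$, as the original union bound requires. Then the net in Appendix A.1 need not cover the policy. After a union bound over $t$, the factor $T$ disappears from $\gamma$. The same proof then gives (1) with $T=N$ and no restriction on $\mathcal A$.

**Remark 2 (Normalisation).** The $\ell_1$ bounds on $\theta_h$ and $\mu_h$ serve only to ensure (2). They can be dropped if one defines $\mathcal W_h$ with $\sup|Q_w|$ in place of $\|w\|_1$, and removes the ridge terms from (3) and $\widehat\Sigma_h$. The proof is the same, with nets taken in this seminorm.

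**Remark 3 (A convex oracle).** Corollary 4 remains true if rewards are clipped to $[0,1]$ and (3) is replaced by least squares over the ball $\|w\|_1\le H+1-h$ (Appendix A.2). This gives $\sqrt\epsilon$ dependence with a convex regression oracle, where Tran et al. state $\epsilon^{1/4}$ for their efficient oracle `SRLE3`. The critic's own problem remains nonconvex.

## 6 CONCLUSION

The sparse robust actor–critic method can be analysed with scalar concentration alone. Each iteration adds $O(sL)$ to the metric entropy of the policy class, and the original confidence radii absorb this cost for about $\sqrt{N/s}$ iterations. We leave open whether a different algorithm attains (1) from a single data set for arbitrarily large action sets.

---

## A Proof of Section 3

### A.1 Proof of Proposition 1

At stage $h$, let $\mathbb E$ denote expectation over a clean transition. Let $\mathbb E_n$ denote the average over block $h$ *before* corruption. Put

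$$f=Q_w-Q_u,\qquad\xi=y-Q_u.$$

By (2), $|f|,|\xi|\le2H$ and $\mathbb E[\xi f]=0$.

**Step 1: Concentration.** We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2): if $|Z-\mathbb EZ|\le b$, then with probability at least $1-e^{-\iota}$,

$$\mathbb E_nZ-\mathbb EZ\le\sqrt{2\operatorname{Var}(Z)\,\iota/n}+b\iota/n.$$

Both $Z=-f^2$ and $Z=2\xi f$ satisfy $|Z|\le4H|f|\le8H^2$, so $\operatorname{Var}(Z)\le16H^2\,\mathbb Ef^2$. Since $\sqrt{pq}\le p/4+q$, we get

$$\mathbb E_nZ-\mathbb EZ\le\tfrac14\mathbb Ef^2+48H^2\iota/n.\tag{6}$$

The pair $(f,\xi)$ is determined by $T+2$ vectors: $w$, $w'$, and the $v_1,\dots,v_T$ that define $\pi_{h+1}$. Each $\mathcal W_h$ is a union of at most $d^s$ balls of dimension $s$ and radius at most $H$. By the volume bound, it contains an $\ell_1$-net of radius $H/(TN)$ with at most $d^s(1+2TN)^s\le(3dN^2)^s$ points. Take

$$\iota=\log(2H/\delta)+s(T+2)\log(3dN^2)=O(TsL).$$

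With probability at least $1-\delta$, (6) then holds for both choices of $Z$, all stages, and all tuples of net points.

Rounding an arbitrary tuple to the nets moves the logits of $\pi_{h+1}$ by at most $\eta H/N\le1/N$. Each action probability therefore changes by a factor between $e^{-2/N}$ and $e^{2/N}$. So $y$ moves by $O(H/N)$ uniformly, and so do $Q_u=\mathbb E[y\mid x,a]$, $f$ and $\xi$. Both sides of (6) move by $O(H^2/N)$. Thus, for all tuples,

$$\mathbb Ef^2\le\tfrac43\mathbb E_nf^2+O(\gamma),\tag{7}$$

$$2\mathbb E_n[\xi f]\le\tfrac14\mathbb Ef^2+O(\gamma)\le\tfrac13\mathbb E_nf^2+O(\gamma).\tag{8}$$

The rest of the proof is deterministic.

**Step 2: Corruption.** At most an $H\epsilon$ fraction of the block is altered, $f^2\le4H^2$ everywhere, and $\|w-u\|_2\le2H$. Hence

$$\Bigl|\,\|w-u\|_{\widehat\Sigma_h}^2-\mathbb E_nf^2\Bigr|\le4H^2(H\epsilon+\epsilon+\lambda)=O(\gamma).\tag{9}$$

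Together with (7), this proves (b).

**Step 3: The estimator.** Now take $w=\mathcal R_h^\pi(w')$. In (3), the vector $u$ with a set of unaltered points has objective at most $\mathbb E_n\xi^2+\lambda H^2$. The optimal $J$ contains all but at most $2\epsilon N$ of the original clean points. Each missing point has loss $(y-Q_w)^2=(\xi-f)^2\le4H^2$. Therefore

$$\mathbb E_n(\xi-f)^2\le\mathbb E_n\xi^2+\lambda H^2+8H^3\epsilon.\tag{10}$$

Expanding the square and using (8) gives $\mathbb E_nf^2\le\frac13\mathbb E_nf^2+O(\gamma)$. So $\mathbb E_nf^2=O(\gamma)$, and (9) proves (a). ∎

### A.2 The convex oracle of Remark 3

This subsection is not needed for Theorem 3 or Corollary 4. Let $w$ be the least-squares solution over the $\ell_1$ ball, and let $T\ge\sqrt{N/s}$. After clipping, the clean and corrupted losses differ by at most $4H^3\epsilon$ on the ball. So (10) holds, as does (9). It remains to check (8), for which we use Maurey's sampling argument (Pisier, 1981).

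Run Step 1 with $2T+1$ vectors, so that (8) covers every average of $T$ points of $\mathcal W_h$. Draw $T$ independent vertices of the ball, each with mean $w$, and let $\tilde w$ be their average. Pointwise, $Q_{\tilde w}-Q_u$ has mean $f$ and second moment at most $f^2+H^2/T$. Averaging (8) over the draw proves it for $w$, because $H^2/T\le\gamma$. Thus Proposition 1 holds for this oracle, and Appendix C applies unchanged. ∎

## B Proof of Section 4

*Proof of Proposition 2.* Constants here may depend on $c$ and $\delta$. Set

$$n=N/2,\qquad k=\lceil N^{2/5}\rceil,\qquad\zeta=k/n.$$

Let $m=\lceil\exp(N^{2/5})\rceil$ in case (a), and $m=\lceil\exp(N^{7/10})\rceil$ in case (b). There is one *safe* action, together with $Nm$ *decoy* actions and $m$ *bad* actions. Write $\ell=\log|\mathcal A|\sim\log m$.

Steps 1–4 treat $T\ge\ell$, which includes case (a). In both cases we then have $\eta\le1/2$ and $\ell T\ge N^{7/5}$.

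**Step 1: The instance.** The states are $x_1$ and the elements of $[N^3]$. The coordinates are $0$, $1$, and one for each $k$-element set $K\subset[N^3]$. Let $\phi(x_1,\cdot)=e_0$, and for $x\in[N^3]$ let

$$\phi(x,\text{safe})=e_0,\qquad\phi(x,\text{decoy})=e_0+\frac{e_1}N-\zeta\sum_Ke_K,\qquad\phi(x,\text{bad})=e_0+e_1-\sum_{K\ni x}e_K.$$

Take $\mu_h=e_0\cdot\mathrm{Unif}[N^3]$, $\theta_1=e_1$ and $\theta_2=(e_0-e_1)/2$, with deterministic rewards. The first reward is zero and the second state is uniform. There the safe action earns $1/2$, decoys earn slightly less, and bad actions earn zero. The behaviour policy and $\pi_\star$ both play safe. Both assumptions hold, with $s=2$ and $\kappa=1$.

Since $\log d\asymp k\log N$, the parameters (5) satisfy

$$\lambda\asymp\zeta\log N,\qquad\alpha\triangleq\alpha_1=\alpha_2\asymp N^{-1/20}\sqrt{\log N}.$$

The right-hand side of (1) is $O(\alpha+\sqrt{\ell/N})=o(1)$. With probability at least $1-1/N$, the $n$ next states in $\mathcal D_1$ are distinct. Assume this, and call their set $X$.

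**Step 2: The critic.** Every observed covariate is $e_0$, so $\widehat\Sigma_h=e_0e_0^\top+\lambda I$. For responses with average $\bar y\in[-1,1]$, the estimator returns $\bar ye_0/(1+\lambda)$. This holds under either choice of radius in (3), since both radii are at least 1.

Let $g$ be the average of $\phi(x,a)$ over $x\in X$ and $a\sim\pi_{t,2}(\cdot\mid x)$. Note that $g_0=1$. For a second-stage weight $w$, the smallest feasible initial value is $\langle g,w\rangle/(1+\lambda)-\alpha/\sqrt{1+\lambda}$. So, with $c_0=1/(2+2\lambda)$, the vector $w_{t,2}$ minimises $\langle g,w\rangle$ subject to

$$w\in\mathcal W_2,\qquad\|w-c_0e_0\|_{\widehat\Sigma_2}\le\alpha.$$

As $\alpha\to0$, every feasible $w$ has $w_0\ne0$. Its support therefore lies in $\{0,j\}$ for some $j\neq0$. Ignoring the $\ell_1$ constraint, the minimum on this support is $c_0-\alpha D_j$. It is attained at a unique point, where

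$$D_j=\sqrt{\frac1{1+\lambda}+\frac{g_j^2}\lambda},\qquad w_j=-\frac{\alpha g_j}{\lambda D_j}.\tag{11}$$

Thus the critic chooses a $j\ne0$ that maximises $|g_j|$, provided the resulting point has $\ell_1$ norm at most 1.

**Step 3: The iterates.** We show by induction that $w_{t,2}$ is a multiple of $e_0$ plus $b_te_{K_t}$, with two properties. First, $b_t\asymp\alpha/\log N$ uniformly in $t$. Second, $K_t$ consists of $k$ points of $X$ with the smallest *load*

$$\Lambda_t(x)=\eta\sum_{\tau<t}b_\tau\mathbb I\{x\in K_\tau\}.$$

Suppose this holds before round $t$. The average load on $X$ is $U_t=\zeta\eta\sum_{\tau<t}b_\tau$. Each round adds one amount, at most 1, to the $k$ smallest loads. So loads on $X$ always differ by at most 1, and $\Lambda_t\ge U_t-1$ on $X$.

At a state $x\in[N^3]$, the total probabilities of the three action types are in the ratio

$$\text{safe}:\text{decoy}:\text{bad}\;=\;1:Nme^{-U_t}:me^{-\Lambda_t(x)}.\tag{12}$$

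We have $U_t\le\zeta\eta T=O(N^{-1/10}\sqrt\ell)\le\log m$. Hence, on $X$, decoys have probability $1-O(1/N)$ and bad actions have probability $p_t(x)=O(1/N)$. Writing $\bar q$ for the average decoy probability on $X$,

$$g_1=O(1/N),\qquad g_K=-\zeta\bar q-\frac1n\sum_{x\in K\cap X}p_t(x)=-\zeta\bigl(1+O(1/N)\bigr).$$

By (12), $p_t(x)$ is positive and strictly decreasing in the load. So the maximisers of $|g_j|$ over $j\neq0$ are exactly the sets of $k$ least-loaded points of $X$. For each of them, (11) gives $D_j=1+o(1)$ and

$$b_t=(1+o(1))\,\alpha\zeta/\lambda\asymp\alpha/\log N.$$

The resulting point has $\ell_1$ norm $1/2+o(1)$. This completes the induction, however ties are broken.

**Step 4: Unseen states.** For $t>T/2$,

$$U_t\gtrsim\zeta\sqrt{\ell T}\,\frac\alpha{\log N}\gtrsim\frac{N^{1/20}}{\sqrt{\log N}},$$

so $Ne^{-U_t}\to0$. States outside $X$ have load zero. By (12), $\pi_t$ plays a bad action there with probability $1-o(1)$. These states have total probability $1-o(1)$. At least half of the iterates therefore lose $1/2-o(1)$, and $\mathrm{SubOpt}(\pi_\star,\hat\pi)\ge1/4-o(1)$.

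**Step 5: The case $T<\ell$.** Modify the instance so that $\phi(x,a)=e_0+\mathbb I\{a=\text{safe}\}e_1$ on $[N^3]$ and $\theta_2=e_1$. Since $\|w_{t,2}\|_1\le1$, the safe logit exceeds the others by at most $\eta T\le\ell/2$. The safe action thus has probability at most $e^{\ell/2}/(e^\ell-1)$, and the gap is $1-o(1)$. ∎

## C Proof of Section 5

*Proof of Theorem 3.* If $T<\log|\mathcal A|$, the bound exceeds $H$. Otherwise $\eta\le1/H$, and we work on the event of Proposition 1. Every $\pi_t$ lies in $\Pi_T$, because $0\in\mathcal W_h$. Write

$$Q_{t,h}=Q_{w_{t,h}},\qquad\Delta_{t,h}=w_{t,h}-\mathcal P_h^{\pi_t}(w_{t,h+1}).$$

**Pessimism.** Define $u_{H+1}=0$ and $u_h=\mathcal P_h^{\pi_t}(u_{h+1})$. By (2), these vectors lie in $\mathcal W_h$ and represent the true $Q$-function of $\pi_t$. By Proposition 1(a), they satisfy (4). Hence $Q_{t,1}(x_1,\pi_{t,1})\le V^{\pi_t}(x_1)$, and

$$
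\begin{aligned}
\mathrm{SubOpt}(\pi_\star,\pi_t)&\le V^{\pi_\star}(x_1)-Q_{t,1}(x_1,\pi_{t,1})\\
&=\sum_{h=1}^H\mathbb E_{\pi_\star}\Bigl[Q_{t,h}(x_h,a_h)-Q_{t,h}(x_h,\pi_{t,h})-\langle\phi(x_h,a_h),\Delta_{t,h}\rangle\Bigr].
\end{aligned}\tag{13}
$$

For the equality, (2) shows that the $h$-th summand is

$$\mathbb E_{\pi_\star}\bigl[r_h(x_h,a_h)+Q_{t,h+1}(x_{h+1},\pi_{t,h+1})-Q_{t,h}(x_h,\pi_{t,h})\bigr],$$

and these terms telescope.

**Critic error.** By (4), Proposition 1(a) and the triangle inequality, $\|\Delta_{t,h}\|_{\widehat\Sigma_h}\le2\alpha_h$. Proposition 1(b) then gives $\|\Delta_{t,h}\|_{\Sigma_h}\le3\alpha_h$. The vector $\Delta_{t,h}$ is $2s$-sparse, so Cauchy–Schwarz and Assumption 2 give

$$\bigl|\mathbb E_{\pi_\star}\langle\phi(x_h,a_h),\Delta_{t,h}\rangle\bigr|\le\|\Delta_{t,h}\|_{\Sigma_{\star,h}}\le3\sqrt\kappa\,\alpha_h.\tag{14}$$

**Actor regret.** Fix $h$ and $x$, and let $\Phi_t=\sum_a\exp\bigl(\eta\sum_{\tau<t}Q_{\tau,h}(x,a)\bigr)$. Hoeffding's lemma states that $\log\mathbb Ee^{\eta Y}\le\eta\mathbb EY+\eta^2H^2/2$ when $|Y|\le H$. Therefore

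$$\log(\Phi_{t+1}/\Phi_t)\le\eta Q_{t,h}(x,\pi_{t,h})+\eta^2H^2/2.$$

Sum over $t$, and use $\Phi_1=|\mathcal A|$ and $\log\Phi_{T+1}\ge\eta\sum_tQ_{t,h}(x,a)$. For every action $a$, this gives

$$\frac1T\sum_{t=1}^T\bigl[Q_{t,h}(x,a)-Q_{t,h}(x,\pi_{t,h})\bigr]\le\frac{\log|\mathcal A|}{\eta T}+\frac{\eta H^2}2=\frac32H\sqrt{\frac{\log|\mathcal A|}T}.\tag{15}$$

Averaging (13) over $t$ and inserting (14) and (15) proves the theorem. ∎

*Proof of Corollary 4.* The bound is trivial if $s>N$. Otherwise $\sqrt{N/s}\le T\le2\sqrt{N/s}$, so the radii in (5) satisfy $\alpha_h^2\ge C\gamma$. Also $\lambda\le L\sqrt{s/N}$, so

$$\alpha_h=O\Bigl(H^{3/2}\bigl(\sqrt L\,(s/N)^{1/4}+\sqrt\epsilon\bigr)\Bigr).$$

Theorem 3 now gives the stated bound. If $\log|\mathcal A|\le H^2\kappa sL$, its actor term is $O(H^3\sqrt{\kappa L}\,s^{3/4}N^{-1/4})$. Its other two terms are dominated by the first and third terms of (1). ∎
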